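# The Finite-Sample Price of Stratification in Prediction-Powered Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional stratification never increases the variance of a sample mean. We ask how much it can increase the mean squared error of prediction-powered linear regression in dimension $d$. For least squares in a homoscedastic linear model, we find the exact worst-case factor for every proportional allocation of $n\ge d+2$ labels. It is at most $e^{d-1}$, and it tends to $e^{d-1}$ as $n\to\infty$ with one label per stratum. It is close to 1 when every stratum has many more than $d$ labels. With an exact predictor and tuning parameter $N/(n+N)$, the same formula holds with the $N$ unlabeled points counted alongside the labels. Without any model, for every predictor and all tuning parameters in $[0,1]$, the factor is at most $(e(d+4))^d$, whatever the sample sizes and the number of strata.

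## 1 Introduction

Prediction-powered inference (PPI) combines a labeled sample with predictions on an unlabeled sample. The manuscript [1] studies it in the linear model $Y=X^\top\theta^*+\varepsilon$. It argues that stratified PPI has an error bound no larger than that of unstratified PPI. That comparison holds the curvature constant fixed and minimizes
$$V_k(\lambda)=\mathbb E[(\varepsilon-\lambda r(X))^2\mid S=k],\qquad r(X)=f(X)-X^\top\theta^*.$$
If the noise is centered given $X$ and the stratum $S$, the cross term vanishes and $\lambda=0$ is optimal in every stratum. Stratification then acts only through the random Gram matrix, whose role the comparison leaves out. So we ask: **can proportional stratification increase the actual error, and by how much?**

It can, because some observations are useful only together. Suppose that $d-1$ small strata each have their own intercept, and that a common slope can be learned only by comparing two observations from one of these strata. Taking one label per stratum never produces such a pair. Independent sampling usually does.

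Theorem 1 gives the exact worst-case factor for $\lambda=0$ under homoscedastic noise. The factor is approached by isotropic sub-Gaussian designs, whose mean squared errors are dominated by rare samples. Theorem 2 shows that, with an accurate predictor, unlabeled data can remove the harm. Theorem 3 bounds the harm with no model at all. We do not know whether that last bound can be improved to $e^{O(d)}$.

## 2 Related Work

PPI and its tuned version are due to Angelopoulos et al. [2, 3]. Fisch et al. [4] introduced stratified PPI and compared it with unstratified PPI through asymptotic variances. For linear statistics the finite-sample comparison is classical [5], and Mozer, Pashley and Miratrix [6] give it for model-assisted estimators. Mani et al. [7] show that estimating $\lambda$ can hurt in mean estimation. The effect studied here occurs with $\lambda$ fixed.

Hoeffding [8] compared heterogeneous and identically distributed Bernoulli sums in convex order. Goldstein, Rinott and Scarsini [9] gave stochastic comparisons for stratified estimates of integrals and suprema. Owen [10] bounded how much worse Latin hypercube and scrambled net averages can be than independent ones. These results do not cover the inverse of a random Gram matrix, for which we know of no earlier sharp comparison.

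Several tools are borrowed. Cauchy–Binet expansions are standard in random-design regression [11]. The factors $(1-1/t)^{t-1}$ in our constant appear in Gurvits's proof of the van der Waerden bound [12]. Complex Gaussian integrals and the AM–GM inequality are used in [13] to compare permutation mixtures with product laws. The symmetric-tensor argument in Section 6 is modeled on the post-selection technique of quantum information [14, 15].

## 3 Preliminaries

The population is a law for $(X,Y,S)$, with $X\in\mathbb R^d$ and $\mathbb P(S=k)=w_k>0$ for $k=1,\dots,K$. The predictor $f$ is fixed. Allocation is proportional: $n_k=nw_k$ and $N_k=Nw_k$ are integers. We compare two sampling schemes.

- **Unstratified** ($\mathbb E_{\rm iid}$): $n$ labeled and $N$ unlabeled independent draws from the population.
- **Stratified** ($\mathbb E_{\rm str}$): $n_k$ labeled and $N_k$ unlabeled independent draws from each stratum $k$.

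**PPI estimator.** For $\lambda_1,\dots,\lambda_K\in[0,1]$, let $\hat\theta$ minimize
$$\frac1{2n}\sum_{i=1}^n\Big[(Y_i-X_i^\top\theta)^2-\lambda_{S_i}(f(X_i)-X_i^\top\theta)^2\Big]+\frac1{2N}\sum_{j=1}^N\lambda_{\tilde S_j}(f(\tilde X_j)-\tilde X_j^\top\theta)^2 .$$
Under stratified sampling this is the stratified loss of [1]. With a common $\lambda$ it is the ordinary PPI loss. The error $\Delta=\hat\theta-\theta^*$ equals $H^{-1}g$, where
$$H=\frac1n\sum_i(1-\lambda_{S_i})X_iX_i^\top+\frac1N\sum_j\lambda_{\tilde S_j}\tilde X_j\tilde X_j^\top,$$
$$g=\frac1n\sum_iX_i\big(\varepsilon_i-\lambda_{S_i}r(X_i)\big)+\frac1N\sum_j\lambda_{\tilde S_j}\tilde X_j\,r(\tilde X_j),\tag{1}$$
and $\varepsilon=Y-X^\top\theta^*$. For $v\ne0$ write
$$\mathcal M_{\rm str}(v)=\mathbb E_{\rm str}(v^\top\Delta)^2,\qquad \mathcal M_{\rm iid}(v)=\mathbb E_{\rm iid}(v^\top\Delta)^2,$$
allowing the value $+\infty$. A comparison valid for all $v$ also holds for $\mathbb E\|\Delta\|_2^2$.

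**The constant.** Let $s(t)=t!\,(e/t)^t$, with $s(0)=1$. Throughout, $p=d-1$. For $\mathbf n=(n_1,\dots,n_K)$ with $n\ge d$, define
$$C(\mathbf n,d)=\max_{\mathbf p}C_{\mathbf p},\qquad C_{\mathbf p}=\frac{s(n-p)}{s(n)}\prod_{k=1}^K\frac{s(n_k)}{s(n_k-p_k)}.\tag{2}$$
The maximum is over integers $0\le p_k\le n_k$ with $\sum_kp_k=p$. We use the convention $0^0=1$.

## 4 Exact Finite-Sample Comparison for Least Squares

**Theorem 1 (Exact price of stratification).** *Let $n\ge d$ and $\lambda_k=0$ for all $k$. Suppose Assumptions A1–A2 hold:*

- **A1. Design:** *$H$ is almost surely invertible under unstratified sampling.*
- **A2. Noise:** *$\mathbb E[\varepsilon\mid X,S]=0$ and $\mathbb E[\varepsilon^2\mid X,S]=\sigma^2>0$.*

*Then:*

1. *For every $v$, $\ \mathcal M_{\rm str}(v)\le C(\mathbf n,d)\,\mathcal M_{\rm iid}(v)$.*
2. *If $\varepsilon$ is Gaussian and independent of $(X,S)$, then for every $v$ and $t>0$,*
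$$\mathbb P_{\rm str}(|v^\top\Delta|>t)\le C(\mathbf n,d)\,\mathbb P_{\rm iid}(|v^\top\Delta|>t).$$
3. *If $n\ge d+2$, the constant in both statements is optimal. For every $c<C(\mathbf n,d)$ there is a population with Gaussian noise, $\mathbb EX=0$ and $\mathbb EXX^\top=I$ such that*
$$c\,\mathbb E_{\rm iid}\|\Delta\|_2^2<\mathbb E_{\rm str}\|\Delta\|_2^2<\infty.$$
*In each stratum, $X$ is a mixture of centered Gaussians with covariances at most $2I$.*

*Proof.* Up to ordering, a stratified sample is an unstratified sample conditioned on its stratum counts. Hence A1 holds under both schemes. Put $G=\sum_iX_iX_i^\top$ and $V=v^\top G^{-1}v$, so that $\mathcal M(v)=\sigma^2\mathbb EV$. By a linear change of coordinates, we may take $v=e_1$ in parts 1 and 2.

**Step 1: A positive integral representation.** Write $x=(x_1,x')$ and $G'=\sum_iX_i'X_i'^\top$. Then
$$1/V=\min_{b\in\mathbb R^p}\sum_i(X_{i1}-b^\top X_i')^2 .$$
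For $\beta>0$ and $\zeta\in\mathbb C^p$, let $\gamma(x)=\exp(-|\sqrt\beta\,x_1-\zeta^\top x'|^2)$. Completing the square gives
$$\int_{\mathbb C^p}\prod_i\gamma(X_i)\,d\zeta=\frac{\pi^pe^{-\beta/V}}{\det G'} .$$
Applying Cauchy–Binet to $\det G'$, we obtain
$$e^{-\beta/V}=\pi^{-p}\int_{\mathbb C^p}\Phi\,d\zeta,\qquad \Phi=\sum_{|I|=p}\det(X_I')^2\prod_{i=1}^n\gamma(X_i).\tag{3}$$
When $p=0$, the integral and the determinant are omitted.

**Step 2: Comparing the integrands.** Fix $\beta$ and $\zeta$. Let $z_k=\mathbb E[\gamma(X)\mid S=k]$ and $\bar z=\sum_kw_kz_k$. Let $h_{\mathbf p}\ge0$ be the expectation of $\det(X_I')^2\prod_{i\in I}\gamma(X_i)$ when $I$ consists of $p_k$ independent draws from each stratum $k$. Then
$$\mathbb E_{\rm str}\Phi=\sum_{\mathbf p\le\mathbf n}h_{\mathbf p}\prod_k\binom{n_k}{p_k}z_k^{\,n_k-p_k},\qquad
\mathbb E_{\rm iid}\Phi=\sum_{\mathbf p}h_{\mathbf p}\,\frac{n!}{(n-p)!}\,\bar z^{\,n-p}\prod_k\frac{w_k^{p_k}}{p_k!}.\tag{4}$$
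For $\mathbf p\le\mathbf n$, put $q_k=(n_k-p_k)/(n-p)$. These weights sum to 1, so weighted AM–GM gives
$$\prod_kz_k^{\,n_k-p_k}\le\bar z^{\,n-p}\prod_k(q_k/w_k)^{n_k-p_k},\tag{5}$$
with equality when $z_k$ is proportional to $q_k/w_k$. The ratio of the two coefficients of $h_{\mathbf p}$ in (4) is therefore at most
$$\frac{(n-p)!}{n!}\prod_k\frac{n_k!}{(n_k-p_k)!}\,q_k^{\,n_k-p_k}w_k^{-n_k}=C_{\mathbf p}.\tag{6}$$
All terms are nonnegative. By Tonelli's theorem,
$$\mathbb E_{\rm str}e^{-\beta/V}\le C(\mathbf n,d)\,\mathbb E_{\rm iid}e^{-\beta/V}\qquad\text{for all }\beta>0.$$
Part 1 follows from $V=\int_0^\infty e^{-\beta/V}d\beta$. Part 2 follows from Craig's formula [16] for the Gaussian tail:
$$\mathbb P(|v^\top\Delta|>t\mid X_1,\dots,X_n)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{t^2}{2\sigma^2V\sin^2\phi}\Big)d\phi .$$

**Step 3: An extremal population.** Fix a maximizer $\mathbf p$ in (2). Partition $\{2,\dots,d\}$ into sets $J_k$ of sizes $p_k$, and put $c_k=1-p_k/n_k$. Let $\tau,\delta,\eta\in(0,1/2]$.

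To generate $X$ in stratum $k$, toss a fair coin. On tails, draw $B\sim\text{Bernoulli}(1-\tau c_k)$ and set
$$X_{(1)}=\eta\,(B\xi_1+\delta\xi_1'),\qquad X_{(j)}=B\,\mathbf 1\{j\in J_k\}\,\xi_j+\delta^2\xi_j'\quad(j\ge2).$$
Here $X_{(j)}$ is the $j$th coordinate, and all $\xi_j,\xi_j'$ are independent standard normals. Call the observation *active* if the coin shows tails and $B=1$.

On heads, draw $X\sim\mathcal N(0,\Lambda)$ with $\Lambda=2I-\mathbb E[XX^\top\mid\text{tails}]$. This matrix is diagonal, with entries in $[15/16,2]$. The population has the properties listed in part 3.

Let $F$ be the event that no coin shows heads and that each stratum $k$ has at most $p_k$ active observations.

**Step 4: Its risk.** Condition on the strata, the coins and the $B$'s. There are finitely many such patterns, and the conditional law of the design is the same under both schemes. We claim that
$$\lim_{\delta\to0}\lim_{\eta\to0}\ \eta^2\delta^2\,\mathbb E[\operatorname{tr}G^{-1}\mid\text{pattern}]=\frac{\mathbf 1_F}{n-d-1}.\tag{7}$$

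The entries of the design matrix are now independent Gaussians. The number $1/(G^{-1})_{jj}$ is the squared distance from column $j$ to the span of the other columns. If all entries of column $j$ have variance at least $a^2$, this squared distance stochastically dominates $a^2\chi^2_{n-d+1}$. Recall that $\mathbb E[1/\chi^2_{n-d+1}]=1/(n-d-1)$.

For $j\ge2$ take $a=\delta^2$. These coordinates contribute nothing to (7) as $\eta\to0$.

For $j=1$ take $a=\eta\delta$, and put $Q=1/(\eta^2\delta^2(G^{-1})_{11})$. The variables $1/Q$ are uniformly integrable, so it suffices to find the limit of $Q$ in distribution. Let $\Pi$ project onto the orthogonal complement of columns $2,\dots,d$. It does not depend on $\eta$.

If some coin shows heads, the restriction of column 1 to the heads rows has a nonzero limit as $\eta\to0$. Almost surely $\Pi$ does not annihilate this limit, so $Q\to\infty$.

Otherwise, columns $2,\dots,d$ form the matrix $A+\delta^2\Xi$, and
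$$Q=\|\Pi(\xi'+\delta^{-1}u)\|_2^2.$$
Here $\Xi$ and $\xi'$ are standard Gaussian. The vector $u$ is Gaussian on the active rows and zero elsewhere. The matrix $A$ has one Gaussian block for each stratum $k$, formed by its active rows and the columns $J_k$. These four objects are independent.

- On $F$, each block has full row rank, so $u=Ab$ for some $b$. Then $\delta^{-1}\Pi u=-\delta\,\Pi\Xi b\to0$, and $Q$ converges in distribution to $\chi^2_{n-d+1}$.
- Off $F$, some block has more rows than columns, so $u\notin\operatorname{range}A$ almost surely. As $\delta\to0$, the range of $A+\delta^2\Xi$ converges to $\operatorname{range}A+\Xi(\ker A)$. This space has dimension $p<n$ and almost surely does not contain $u$. Hence $Q\to\infty$.

This proves (7), and also that both risks are finite.

**Step 5: Combining the estimates.** By (7), the ratio of the two risks tends to $\mathbb P_{\rm str}(F)/\mathbb P_{\rm iid}(F)$. As $\tau\to0$, both probabilities are dominated by the patterns with exactly $p_k$ active observations in every stratum:
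$$\mathbb P_{\rm str}(F)\sim2^{-n}\tau^{n-p}\prod_k\binom{n_k}{p_k}c_k^{\,n_k-p_k},$$
$$\mathbb P_{\rm iid}(F)\sim2^{-n}\tau^{n-p}\frac{n!}{(n-p)!}\Big(\sum_kw_kc_k\Big)^{n-p}\prod_k\frac{w_k^{p_k}}{p_k!}.$$
Apart from a common factor, these are the coefficients in (4) with $z_k=c_k$. Since $c_k$ is proportional to $q_k/w_k$, equality holds in (5), and the ratio tends to $C_{\mathbf p}$.

Thus the constant in part 1 is optimal. Integrating part 2 against $2t\,dt$ gives part 1, so the constant in part 2 is optimal too. $\square$

**Size of the constant.** The ratio $b(t)=s(t)/s(t-1)=e(1-1/t)^{t-1}$ decreases strictly from $e$ to $1$. Remove the $p$ points counted by $\mathbf p$ one at a time. Each removal contributes a factor $b(t)/b(t')$ to $C_{\mathbf p}$, where $t$ is the current size of the stratum and $t'\ge t$ is the current total. Hence
$$1\le C(\mathbf n,d)\le e^{d-1},$$
and $C(\mathbf n,d)=1$ exactly when $d=1$ or $K=1$.

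Since $b$ decreases, $\log C_{\mathbf p}$ is convex in each $p_k$. The maximum therefore has at most one $p_k$ outside $\{0,n_k\}$. This gives two explicit cases.

- *Small strata.* If every $n_k=\ell$ and $\ell$ divides $d-1$, then
$$C(\mathbf n,d)=s(\ell)^{(d-1)/\ell}\,\frac{s(n-d+1)}{s(n)} .$$
As $n\to\infty$ this tends to $s(\ell)^{(d-1)/\ell}$, which is $e^{d-1}$ for $\ell=1$.
- *Large strata.* If $n_{\min}=\min_kn_k\ge d$, the maximum puts all of $p$ in the smallest stratum. By Stirling's formula,
$$C(\mathbf n,d)=e^{\vartheta}\sqrt{\frac{1-(d-1)/n}{1-(d-1)/n_{\min}}},\qquad|\vartheta|\le\frac1{6(n_{\min}-d+1)} .$$

**Rare and typical samples.** The event $F$ is rare in the isotropic construction, so part 3 does not conflict with high-probability bounds. Without isotropy, the harm can occur in every stratified sample. Take one label per stratum, always choose tails, and set $\tau=1$. Then $\mathbb P_{\rm str}(F)=1$, whereas $\mathbb P_{\rm iid}(F)\to(2/e)^{d-1}$ as $n\to\infty$. By Step 4, the variance ratio for the first coefficient tends to $1/\mathbb P_{\rm iid}(F)$ as $\delta\to0$.

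## 5 The Effect of the Unlabeled Sample

Let $m=n+N$, $m_k=n_k+N_k$ and $\mathbf m=(m_1,\dots,m_K)$. With an accurate predictor and suitable tuning, the relevant stratum sizes are the $m_k$.

**Theorem 2 (Unlabeled points count toward stratum size).** *Suppose A1–A2 hold, $n,N\ge1$, $m\ge d$, and $\lambda_k=\lambda\in(0,1)$ for all $k$.*

1. *If $\lambda=N/m$ and $|r(X)|\le R$ almost surely, then*
$$\mathcal M_{\rm str}(v)\le(1+R^2/\sigma^2)\,C(\mathbf m,d)\,\mathcal M_{\rm iid}(v).$$
2. *Let $r=0$, and let $\kappa\ge1$ be the ratio of the larger to the smaller of $(1-\lambda)/n$ and $\lambda/N$. Then*
$$\mathcal M_{\rm str}(v)\le\kappa^2C(\mathbf m,d)\,\mathcal M_{\rm iid}(v).$$
*If $m\ge d+2$, no constant below $\kappa^{-2}C(\mathbf m,d)$ is valid for all populations. In particular, $C(\mathbf m,d)$ is the exact worst-case factor at $\lambda=N/m$.*

*Proof.* Let $G_m$ be the sum of $xx^\top$ over all $m$ covariates. The proof of Theorem 1 compares $\mathbb EG_m^{-1}$ under the two schemes, with optimal constant $C(\mathbf m,d)$.

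Condition on the unordered pool of pairs $(X,S)$. The labeled set $L$ is then a simple random sample, drawn within strata in the stratified scheme. Under both schemes, each point is labeled with probability $n/m$.

**Step 1: The pooled choice of $\lambda$.** Here $H=G_m/m$. Put $a_i=v^\top G_m^{-1}x_i$ and $u_i=a_ir(x_i)$, so that $\sum_ia_i^2=v^\top G_m^{-1}v$. By (1),
$$v^\top\Delta=\frac mn\Big[\sum_{i\in L}a_i\varepsilon_i-\Big(\sum_{i\in L}u_i-\frac nm\sum_{i=1}^mu_i\Big)\Big].$$
The two terms are centered and uncorrelated. The first has variance $\sigma^2(n/m)\sum_ia_i^2$. Under stratified sampling, the second has variance
$$\sum_k\frac{n_kN_k}{m_k(m_k-1)}\sum_{i:S_i=k}(u_i-\bar u_k)^2\le\frac nmR^2\sum_ia_i^2,$$
because $N_k\le m_k-1$. Thus
$$\mathcal M_{\rm str}(v)\le\tfrac mn(\sigma^2+R^2)\,\mathbb E_{\rm str}v^\top G_m^{-1}v,\qquad\mathcal M_{\rm iid}(v)\ge\tfrac mn\sigma^2\,\mathbb E_{\rm iid}v^\top G_m^{-1}v,$$
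which gives part 1.

**Step 2: General $\lambda$.** Put $\alpha_1=(1-\lambda)/n$, $\alpha_2=\lambda/N$ and $J=G_m^{-1/2}GG_m^{-1/2}$. Then $0\preceq J\preceq I$. Given the design, $\Delta$ is centered with covariance
$$\frac{\sigma^2}{n^2}H^{-1}GH^{-1}=\frac{\sigma^2}{n^2}\,G_m^{-1/2}J\big(\alpha_1J+\alpha_2(I-J)\big)^{-2}G_m^{-1/2}.$$
The middle matrix lies between $J/\max(\alpha_1,\alpha_2)^2$ and $J/\min(\alpha_1,\alpha_2)^2$. Under both schemes, $\mathbb E[J\mid\text{pool}]=(n/m)I$. The risk ratio is therefore within a factor $\kappa^2$ of the corresponding ratio for $\mathbb EG_m^{-1}$. $\square$

## 6 Finite-Sample Comparison Without a Model

### 6.1 Assumptions

We keep only proportional allocation, A1, and $\lambda_k\in[0,1]$. The law of $(X,Y,S)$ and the predictor are arbitrary. The vector $\theta^*$ may be any fixed target, and $\varepsilon$ simply denotes $Y-X^\top\theta^*$.

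The constant of Theorem 1 does not extend to this setting, even for $d=1$ and two large strata. Let $\lambda=0$, let $n$ be even, and let $S=\pm1$ with equal weights. Put $t=n^{-1/2}$. Given $S$, let
$$(X,Y)=\begin{cases}(\delta,\,S-2t)&\text{with probability }(1+St)/2,\\(1,0)&\text{otherwise.}\end{cases}$$
The population least squares coefficient is $O(\delta)$. So is $\hat\theta$, unless all $X_i=\delta$, in which case $\hat\theta=\bar Y/\delta$. As $\delta\to0$, the risk ratio therefore tends to
$$\frac{4t^2(1-t^2)^{n/2}}{t^2+(1-t^2)/n}.$$
This tends to $2/\sqrt e>1$ as $n\to\infty$. The harm is nevertheless bounded in terms of $d$ alone.

### 6.2 Main finite-sample bound

**Theorem 3 (Model-free bound).** *Under the assumptions of Section 6.1, for all $n$, $N$, $K$ and $v$,*
$$\mathcal M_{\rm str}(v)\le\big(e(d+4)\big)^d\,\mathcal M_{\rm iid}(v).$$

*Proof.* Again take $v=e_1$.

**Step 1: Removing the denominator.** By (1), each observation contributes a term $\omega xx^\top$ to $H$, with $\omega\ge0$, and a term $\rho x$ to $g$. The scalars $\omega$ and $\rho$ depend only on that observation and on whether it is labeled.

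Put $z=(\rho,\omega x_2,\dots,\omega x_d)$. Cramer's rule and Cauchy–Binet give
$$\Delta_1=\frac U{\det H},\qquad U=\det\Big(\sum_ix_iz_i^\top\Big)=\sum_{|I|=d}\det(x_I)\det(z_I),$$
where the sums run over both samples. Hence $U$ is a linear combination of products of $d$ entries of $xz^\top$, evaluated at distinct observations. Within either sample, these entries span a space of functions of dimension at most $D=d(d+3)/2$.

The complex Gaussian integral gives
$$(\det H)^{-2}=\pi^{-2d}\iint_{\mathbb C^d\times\mathbb C^d}\prod_i\gamma_i\,d\zeta\,d\zeta',\qquad\gamma_i=e^{-\omega_i(|\zeta^\top x_i|^2+|\zeta'^\top x_i|^2)} .$$
It suffices to compare $\mathbb E[U^2\prod_i\gamma_i]$ under the two schemes for fixed $\zeta,\zeta'$. By monotone convergence, we may multiply each $\gamma_i$ by the indicator that $\|x_iz_i^\top\|$ is below a fixed bound. We may also rescale $\gamma$ to have population mean 1 in each sample.

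**Step 2: A tensor formulation.** Let $\mu_i$ be the law of the $i$th stratified labeled observation, multiplied by $\gamma$. By proportional allocation, $\bar\mu=n^{-1}\sum_i\mu_i$ is the population law multiplied by $\gamma$. It is a probability measure.

Choose an orthonormal basis $\varphi_0=1,\varphi_1,\dots,\varphi_{D'}$ in $L^2(\bar\mu)$ for the span of the constants and the entries of $xz^\top$. Here $D'\le D$. The matrices
$$A_i=\Big(\int\varphi_a\varphi_b\,d\mu_i\Big)_{a,b}$$
are positive semidefinite and satisfy $n^{-1}\sum_iA_i=I$. Define $\tilde A_1,\dots,\tilde A_N$ in the same way for the unlabeled sample.

Let $u$ be the coefficient tensor of $U$ in the product basis, and put $\mathbf A=\bigotimes_iA_i\otimes\bigotimes_j\tilde A_j$. Then
$$\mathbb E_{\rm iid}\Big[U^2\prod_i\gamma_i\Big]=\|u\|_2^2,\qquad\mathbb E_{\rm str}\Big[U^2\prod_i\gamma_i\Big]=u^\top\mathbf Au .$$
The tensor $u$ is symmetric within each sample. It involves only basis products with at most $d$ nonconstant factors. Let $\mathcal P$ be the orthogonal projection onto all tensors with these two properties. Since $\mathbf A\succeq0$,
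$$u^\top\mathbf Au\le\|u\|_2^2\operatorname{tr}(\mathcal P\mathbf A).\tag{8}$$

**Step 3: Bounding the trace.** Fix $t\in(0,1)$ and let $T=\operatorname{diag}(1,\sqrt t,\dots,\sqrt t)$. Let $P_n$ be the projection onto symmetric $n$-tensors, and put $W_n=T^{\otimes n}P_nT^{\otimes n}$. On symmetric tensors with exactly $j$ nonconstant factors, $W_n$ is multiplication by $t^j$. Defining $\tilde W_N$ likewise, we have
$$\mathcal P\preceq t^{-d}\,W_n\otimes\tilde W_N.\tag{9}$$

For a standard complex Gaussian vector $\xi\in\mathbb C^{D'+1}$, Wick's formula gives $P_n=\mathbb E(\xi\xi^*)^{\otimes n}/n!$. By AM–GM and $n^{-1}\sum_iA_i=I$,
$$\operatorname{tr}\Big(W_n\bigotimes_iA_i\Big)=\frac1{n!}\mathbb E\prod_i(T\xi)^*A_i(T\xi)\le\frac1{n!}\mathbb E\|T\xi\|_2^{2n}.$$
The $|\xi_a|^2$ are independent standard exponentials. The last expression therefore equals
$$\sum_{j_1+\dots+j_{D'}\le n}t^{\,j_1+\dots+j_{D'}}\le(1-t)^{-D}.$$
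The same bound holds for the unlabeled sample.

**Step 4: Combining the bounds.** By (8) and (9), the ratio is at most $t^{-d}(1-t)^{-2D}$. Taking $t=d/(d+2D)$ gives
$$\Big(1+\frac{2D}d\Big)^d\Big(1+\frac d{2D}\Big)^{2D}\le\big(e(d+4)\big)^d.\qquad\square$$

### 6.3 Comparison with unstratified PPI

Stratification also permits a separate $\lambda_k$ in each stratum. This freedom does not remove the harm. Define
$$\mathcal R^*_{\rm str}=\inf_{(\lambda_k)\in[0,1]^K}\mathbb E_{\rm str}\|\Delta\|_2^2,\qquad\mathcal R^*_{\rm glob}=\inf_{\lambda\in[0,1]}\mathbb E_{\rm iid}\|\Delta\|_2^2 .$$
A risk is taken to be infinite if $H$ is singular with positive probability.

**Corollary 4.** *For every population and predictor,*
$$\mathcal R^*_{\rm str}\le(e(d+4))^d\,\mathcal R^*_{\rm glob}.$$
*If $N\ge n\ge d+2$, then for every $c<C(\mathbf n,d)$ there are a population as in Theorem 1(3) and a linear predictor such that $\mathcal R^*_{\rm str}>c\,\mathcal R^*_{\rm glob}$.*

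*Proof.* The first claim is Theorem 3 applied to each common $\lambda$.

For the second, take the population from Theorem 1(3) and $f(x)=x^\top(\theta^*+te_1)$. Write $\boldsymbol\lambda=(\lambda_k)$. Each stratum has a density and $N\ge n$, so $H$ is almost surely invertible for each $\boldsymbol\lambda$. By (1), the stratified risk has the form
$$\sigma^2\Psi_0(\boldsymbol\lambda)+t^2\Psi_1(\boldsymbol\lambda).$$
Both functions are nonnegative, and they are lower semicontinuous by Fatou's lemma.

Let $\hat\Sigma_{n,k}$ and $\hat\Sigma_{N,k}$ be the labeled and unlabeled sample second-moment matrices in stratum $k$. Then
$$\Psi_1(\boldsymbol\lambda)=\mathbb E_{\rm str}\Big\|H^{-1}\sum_kw_k\lambda_k(\hat\Sigma_{N,k}-\hat\Sigma_{n,k})e_1\Big\|_2^2.$$
The vectors $(\hat\Sigma_{N,k}-\hat\Sigma_{n,k})e_1$ are independent and nondegenerate, so $\Psi_1$ vanishes only at $\boldsymbol\lambda=0$.

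By compactness, minimizers tend to $0$ as $t\to\infty$. Hence $\mathcal R^*_{\rm str}\to\sigma^2\Psi_0(0)$, the stratified least squares risk. For every $t$, $\mathcal R^*_{\rm glob}$ is at most the unstratified least squares risk. Theorem 1(3) completes the proof. $\square$

The inequality $V^*_{\rm str}\le V^*_{\rm glob}$ between variance proxies in [1] therefore does not carry over to mean squared errors. With optimal tuning on both sides, the worst-case ratio over all populations, predictors, sample sizes and proportional allocations lies between $e^{d-1}$ and $(e(d+4))^d$.

## References

1. *Finite-Sample Analysis of Prediction-Powered Linear Regression.* Manuscript.
2. A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
3. A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
4. A. Fisch et al. Stratified prediction-powered inference for hybrid language model evaluation. *NeurIPS*, 2024.
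5. W. Cochran. *Sampling Techniques*, 3rd ed. Wiley, 1977.
6. R. Mozer, N. Pashley, L. Miratrix. Stratified sampling for model-assisted estimation with surrogate outcomes. arXiv:2602.12992.
7. P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.
8. W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.
9. L. Goldstein, Y. Rinott, M. Scarsini. Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators. *Bernoulli*, 2011.
10. A. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, 1997.
11. M. Dereziński, M. Warmuth, D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.
12. L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 2008.
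13. Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
14. M. Christandl, R. König, R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.*, 2009.
15. A. Harrow. The church of the symmetric subspace. arXiv:1308.6595.
16. J. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *IEEE MILCOM*, 1991.
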